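# Exact Conditions for Bayesian Bootstrapping with Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort (1991) showed that a Dirichlet process posterior on the real line and his Bayesian bootstrap approximation to it have the same Brownian bridge limit, also when the prior sample size $a$ varies with the sample size $n$. We find necessary and sufficient conditions for this conclusion on a general sample space, uniformly over a countable class of functions with bounded first moments, both in probability and almost surely. They cover every regular rate of growth of $a$. The exact requirement on the prior guess is a logarithmic moment when $a$ is fixed, the weak Glivenko–Cantelli property when $a\propto\sqrt n$, and the Donsker property when $a\propto n$.

We also treat non-Gaussian limits, for arbitrary data and priors. If the posterior process converges, so does the bootstrap process. The two limits coincide exactly when every linear combination of the posterior limit is the sum of a normal and an independent Cauchy variable.

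## 1. Introduction and summary

Consider independent observations $X_1,\ldots,X_n$ from a law $P$ on a Polish space $\mathcal X$, with empirical distribution $F_n$. If the unknown distribution $F$ has Ferguson's (1973) prior ${\rm Dir}(aF_0)$, its posterior is ${\rm Dir}(mF_{n,B})$, where
$$m=n+a,\qquad F_{n,B}=(aF_0+nF_n)/m .$$
Hjort's (1991) Bayesian bootstrap (BB) imitates a posterior draw by sampling $X_j^*$ independently from $F_{n,B}$ and forming
$$F^*_{BB}=\frac1m\Big\{\sum_{j\le\lfloor m\rfloor}\delta_{X_j^*}+\beta\,\delta_{X^*_{\lfloor m\rfloor+1}}\Big\},\qquad \beta=m-\lfloor m\rfloor. \tag{1.1}$$

Let $a=a_n$ satisfy $a/m\to\lambda\in[0,1]$, and put $F_\infty=\lambda F_0+(1-\lambda)P$. Write $\mathbb G_Q$ for the $Q$-Brownian bridge, the centred Gaussian process with covariance $Q(gh)-Qg\,Qh$. Hjort's theorem states that, almost surely,
$$\sqrt m\,(F-F_{n,B})\mid{\rm data}\ \rightsquigarrow\ \mathbb G_{F_\infty}, \tag{1.2}$$
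$$\sqrt m\,(F^*_{BB}-F_{n,B})\mid{\rm data}\ \rightsquigarrow\ \mathbb G_{F_\infty}, \tag{1.3}$$
when $\mathcal X=\mathbb R$ and the processes are indexed by half-lines. His factor $\sqrt{m+1}$ in (1.2) is equivalent to ours.

We index the processes by a countable class $\mathcal G$ of measurable functions, with supremum norm $\|\cdot\|$. The standing assumption, which makes the centring meaningful, is
$$M(x)=\sup_{g\in\mathcal G}|g(x)|<\infty\ \text{ for all }x,\qquad \sup_{g\in\mathcal G}\,(P|g|+F_0|g|)<\infty. \tag{1.4}$$
The main result, Theorem 4, says exactly when (1.2)–(1.3) hold. For $a=cn^\alpha$ and convergence in probability, the answer is given in the table. Here $F_{0,k}$ is the empirical distribution of $k$ draws from $F_0$, and the $\varepsilon_i$ are independent random signs.

| Exponent | Condition under $P$ | Condition under $F_0$ |
|---|---|---|
| $\alpha=0$ | $\mathcal G$ is Donsker | $F_0\log_+M<\infty$ |
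| $0<\alpha<\frac12$ | $\mathcal G$ is Donsker | $t^{2\alpha}F_0(M>t)\to0$ |
| $\frac12\le\alpha<1$ | $\mathcal G$ is Donsker | $k^{1-1/(2\alpha)}\Vert F_{0,k}-F_0\Vert\to_p0$ |
| $\alpha=1$ | $\mathcal G$ is Donsker | $\mathcal G$ is Donsker |
| $\alpha>1$ | $n^{-\alpha/2}\Vert\sum_{i\le n}\varepsilon_i\delta_{X_i}\Vert\to_p0$ | $\mathcal G$ is Donsker |

Almost sure convergence holds if and only if, in addition, $PM^{2/\max(1,\alpha)}<\infty$.

The purpose of (1.2)–(1.3) is to justify the BB, so one may also ask whether a Gaussian limit is needed for that purpose. It is not, and there is exactly one other possibility: the limit may contain a Cauchy component.

Section 2 discusses earlier work and collects tools. Section 3 compares posterior and bootstrap for arbitrary data and priors. It shows in particular that (1.2) always implies (1.3). Section 4 proves the main theorem. Section 5 derives the table and gives examples, and Section 6 has some further remarks.

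## 2. Background

### 2A. Connections to earlier work

For fixed $a$ on the line, (1.2) goes back to Lo (1983). Præstgaard and Wellner (1993) cover Rubin's (1981) case $a=0$ over Donsker classes. James (2008) treats fixed $a$, and separately the prior with $a\to\infty$, for VC classes with square integrable envelope. Franssen and van der Vaart (2022), working with Pitman–Yor priors, reach $P$-Donsker classes under second moment and central limit assumptions on the prior. They note that their proof permits $a=o(\sqrt n)$. Ray and van der Vaart (2021) add convergence of Laplace transforms and a coupling inequality on the line. These results give sufficient conditions.

Converses are known when there is no prior: see Giné and Zinn (1990) for Efron's bootstrap, Ledoux and Talagrand (1991, Chapter 10) for multipliers, and also Wellner (2001). For $\lambda<1$ our conditions on $P$ are the ones familiar from that work. The new parts of Theorem 4 are the exact condition on $F_0$, the case $\lambda=1$, and the necessity of each condition when prior and data are both present.

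Theorem 3 is a Bayesian counterpart of Mammen's (1992) result that the bootstrap of a linear statistic works if and only if the normal approximation does. The Cauchy law is known to be special for Dirichlet means. Yamato (1984) showed that it reproduces itself. Letac and Piccioni (2018) showed that, for a fixed base distribution and without rescaling, limits under growing mass are Cauchy or degenerate. The transform (2.4) below and its injectivity belong to the theory of the Thorin class (Barndorff-Nielsen, Maejima and Sato, 2006). Stable laws as fixed points of related maps are studied by Alsmeyer and Rösler (2006) and by Ichifuji, Maejima and Ueda (2010).

Three devices in Section 4 are borrowed. The decomposition (4.1) is a version of the one in James (2008). Summation by parts over ordered weights comes from the classical multiplier inequality. The passage to almost sure convergence follows the isoperimetric method of Ledoux and Talagrand (1991).

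### 2B. Conventions and quoted results

Let $T$ be countable. For $z\in\mathbb R^T$ and a finite partition $\pi$ of $T$, let $\omega_\pi(z)$ be the supremum of $|z(s)-z(t)|$ over pairs in a common cell. A sequence of processes $Z_n$ is called *equicontinuous* if for each $\epsilon>0$ some $\pi$ has $\limsup\Pr\{\omega_\pi(Z_n)>\epsilon\}<\epsilon$.

We write $Z_n\rightsquigarrow Z$ for finite-dimensional convergence together with equicontinuity. This is weak convergence in $\ell^\infty(T)$ to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). An equicontinuous sequence is $O_p(1)$, or $o_p(1)$, in norm if each coordinate is. A statement with limit $\mathbb G_Q$ includes the assertion that $Qg^2<\infty$ for all $g\in\mathcal G$.

A data-conditional limit holds *in probability* if every subsequence has a further subsequence along which it holds for almost all data sequences. It then also holds unconditionally: choose $\pi$ from the limit process, and use the portmanteau theorem and Fatou's lemma.

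Below, $q$ is $\|\cdot\|$ or some $\omega_\pi$. The $\xi_i$ are independent unit exponentials. The $\zeta_i$ are independent copies of $\xi_1-\xi_2$, which has the law of $\varepsilon_1\xi_1$. Constants $C$ may change from line to line, and are absolute in Sections 2 and 3. We use the following known results.

**(T1)** For partial sums $S_j$ of i.i.d. vectors, $\Pr\{\max_{j\le k}q(S_j)>Ct\}\le C\Pr\{q(S_k)>t\}$ (Montgomery-Smith, 1993). No centring or symmetry is required.

**(T2)** If $|c_i|\le1$, then $\Pr\{q(\sum c_i\varepsilon_ix_i)>t\}\le2\Pr\{q(\sum\varepsilon_ix_i)>t\}$ (Ledoux and Talagrand, 1991, Theorem 4.4).

**(T3)** For fixed $x_i$, if $\Pr\{q(\sum\zeta_ix_i)>t\}\le\frac13$, then ${\rm E}\,q(\sum\zeta_ix_i)^2\le Ct^2$. This is Borell's (1974) lemma for log-concave laws.

**(T4)** Let $Z'$ be an independent copy of $Z$. Suppose $\Pr\{|\ell(Z)|>u\}\le\frac12$ for each linear form $\ell$ in the supremum defining $q$. Then $\Pr\{q(Z)>t+u\}\le2\Pr\{q(Z-Z')>t\}$. This is the usual symmetrisation lemma.

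**(T5)** If $\mathcal G$ is $P$-Donsker, then $t^2P(M>t)\to0$, $\|F_n-P\|\to0$ almost surely, and
$$n^{-1/2}\sum_{i\le n}(\xi_i-1)(\delta_{X_i}-P)\mid{\rm data}\rightsquigarrow\mathbb G_P$$
in probability. The last convergence is almost sure if $PM^2<\infty$ (van der Vaart and Wellner, 1996, Section 2.3 and Theorems 2.9.6–2.9.7).

**(T6)** Let $A$ be an event in a finite product of probability spaces. Outside a set of probability at most $2^{-k}\Pr(A)^{-2}$, each point $x$ admits $y,y'\in A$ such that $x_i\in\{y_i,y_i'\}$ for all but at most $k$ indices (Talagrand, 1995, Theorem 3.1.1).

**(T7)** A continuous $h\ge0$ on $(0,\infty)$ with $h(u)={\rm E}\,h(u\xi_1)$ for all $u$ is affine. Indeed, by Deny's (1960) theorem on the convolution equation, $h$ is a mixture of the powers $u^p$ with ${\rm E}\,\xi_1^p=1$, and these are $p=0$ and $p=1$.

**(T8)** If infinitely divisible laws on $\mathbb R$ converge weakly, the limit is infinitely divisible, the characteristic exponents converge locally uniformly, and the Lévy measures converge vaguely away from zero. An exponent divided by $u^2$ has a real limit as $u\to\infty$ (Sato, 1999, Sections 7–8 and Lemma 43.11).

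One consequence will be used several times. For random $x_i$ independent of the multipliers,
$$\Pr\Big\{q\Big(\sum\zeta_ix_i\Big)>t\Big\}\le p\quad\Longrightarrow\quad\Pr\Big\{q\Big(\sum\varepsilon_ix_i\Big)>Ct/p\Big\}\le4p. \tag{2.1}$$
Outside an event of probability at most $3p$, (T3) applies conditionally on the $x_i$. Jensen's inequality then gives ${\rm E}_\varepsilon\, q(\sum\varepsilon_ix_i)\le{\rm E}_\zeta\, q(\sum\zeta_ix_i)\le Ct$, and Markov's inequality gives (2.1).

### 2C. The gamma representation

Let $s_1>s_2>\cdots$ be the points of a Poisson process with intensity $ms^{-1}e^{-s}\,ds$. Independently, let $Y_j$ be i.i.d. from $H$. The gamma process $\gamma=\sum s_j\delta_{Y_j}$ has total mass $\tau\sim{\rm Gamma}(m)$, and $F=\gamma/\tau$ is ${\rm Dir}(mH)$, independently of $\tau$ (Ferguson, 1973).

Call $g$ *admissible* if $H\log(1+|g|)<\infty$. This is the condition for $Fg$ to exist (Feigin and Tweedie, 1989). For such $g$ let $\mu$ be $m$ times the law of $g(Y_1)/m$, and put
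$$\Psi(u)=-\int\log(1-iuy)\,d\mu(y),\qquad \psi(u)=\int(e^{iuy}-1)\,d\mu(y).$$
Then
$${\rm E}\,e^{iu\gamma g/m}=e^{\Psi(u)},\qquad {\rm E}\,e^{iuv\,g(Y_1)}=1+\psi(mvu)/m. \tag{2.2}$$
Thus $\Psi$ governs the posterior and $\psi$ the bootstrap.

**Lemma 1.** *We have*
$$|\psi(u)|\le C|\Psi(u)|,\qquad|\psi(u)|\le C(1+u^2)|\Psi(1)|,\qquad\int_0^1|\psi(v)|\frac{dv}v\le C|\Psi(1)|, \tag{2.3}$$
$$\Psi(u)=\int_0^\infty\psi(v)\,e^{-v/u}\,\frac{dv}v\qquad(u>0). \tag{2.4}$$

*Proof.* Note that $\Psi(1)=-\frac12\int\log(1+y^2)\,d\mu+i\int\arctan y\,d\mu$. With $r(u,y)=e^{iuy}-1-iu\arctan y$ we have $\psi(u)=\int r\,d\mu+iu\,{\rm Im}\,\Psi(1)$.

For $|y|\le1$, $|r|\le(|u|+u^2)y^2$. For $|y|>1$, $|r|\le\min(2,|uy|)+2|u|$. Hence both $|r|/(1+u^2)$ and $\int_0^1|r(v,y)|\,dv/v$ are at most $C\log(1+y^2)$. This proves the last two bounds in (2.3). The first follows from the second at $u=1$ by rescaling $g$.

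Finally, (2.4) follows by Fubini's theorem from Frullani's integral $\int_0^\infty(e^{ivy}-1)e^{-v/u}\,dv/v=-\log(1-iuy)$. ∎

## 3. When posterior and bootstrap agree

In this section the data are arbitrary fixed points, and $a\ge0$ and $F_0$ may depend on $n$ in any way. We take $H=F_{n,B}$, and (1.4) is not assumed. Since $F$ and $F^*_{BB}$ are probability measures, any centring and scaling can be absorbed into the functions.

### 3A. A finite-sample inequality

**Theorem 1.** *Let $F\sim{\rm Dir}(mH)$, with $m\ge1$ and $H$ arbitrary. Let $A=\sum_{j\le\lceil m\rceil}v_j\delta_{Y_j}$, where the $Y_j$ are i.i.d. from $H$ and $0\le v_j\le1/m$ are constants. There is an absolute constant $C$ such that, for every countable class of admissible functions and every $t>0$,*
$$\Pr\{\|A\|>Ct\}\le C\Pr\{\|F\|>t\}. \tag{3.1}$$
*In particular, this holds for $A=F^*_{BB}$.*

*Proof.* By monotone convergence we may take the class finite. Put $k=\lceil m\rceil\le2m$ and $w_j=s_j/\tau$.

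Choose $s_0$ with $\int_{s_0}^\infty s^{-1}e^{-s}ds=8$. The number of $s_j$ above $s_0$ is Poisson with mean $8m$. By Chebyshev's inequality it is below $2m$ with probability at most $2/9$. Also $\Pr\{\tau>4m\}\le1/4$. With $K=4/s_0$, the event $\Omega=\{Kw_k\ge1/m\}$ therefore has probability at least $\frac12$.

Form $F'$ and $A'$ from the same weights and independent copies $Y_j'$. Given the weights, the sum of the first $k$ terms of $F-F'=\sum w_j(\delta_{Y_j}-\delta_{Y_j'})$ is symmetric and independent of the rest. Its norm thus exceeds $2t$ with probability at most $2\Pr\{\|F-F'\|>2t\mid w\}$. On $\Omega$ we have $v_j\le Kw_j$ for $j\le k$. Applying (T2) and integrating over $\Omega$,
$$\Pr\{\|A-A'\|>2Kt\}\le8\Pr\{\|F-F'\|>2t\}\le16\Pr\{\|F\|>t\}. \tag{3.2}$$

To remove the symmetrisation, we claim that some absolute $\eta>0$ satisfies
$$\Pr\{|Fg|>\eta\}\le\eta\quad\Longrightarrow\quad\Pr\{|Ag|>1\}\le\tfrac12 .$$
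Otherwise there is a sequence of choices of $m,H,g,(v_j)$ along which $Fg\to_p0$ but $Ag\not\to_p0$. Since ${\rm E}\,\tau/m=1$, also $\gamma g/m\to_p0$. Hence $\Psi\to0$ locally uniformly, and so does $\psi$ by (2.3). But (2.2) gives $|1-{\rm E}\,e^{iuAg}|\le2\sup_{|v|\le|u|}|\psi(v)|$, a contradiction.

If $\Pr\{\|F\|>t\}\le\eta$, the claim allows (T4) with $u=t/\eta$. By (3.2), $\Pr\{\|A\|>(2K+1/\eta)t\}\le32\Pr\{\|F\|>t\}$. In the remaining case (3.1) is trivial for $C\ge1/\eta$. ∎

### 3B. Limit processes

Call a law *normal–Cauchy* if its characteristic exponent is
$$idu-\kappa|u|-\tfrac12\sigma^2u^2,\qquad d\in\mathbb R,\quad \kappa,\sigma\ge0 .$$

**Theorem 2.** *Let $T$ be countable and let $g_{n,t}$, $t\in T$, be admissible. Put $D_n(t)=Fg_{n,t}$ and $D_n^*(t)=F^*_{BB}g_{n,t}$. Suppose $D_n\rightsquigarrow Z$.*

*(i) There is a process $Z^*$ with $D_n^*\rightsquigarrow Z^*$. For each finite linear combination $\ell$ of coordinates, the exponents $\Psi$ of $\ell(Z)$ and $\psi$ of $\ell(Z^*)$ satisfy (2.4), and this relation determines $\psi$.*

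*(ii) $Z$ and $Z^*$ have the same law if and only if every $\ell(Z)$ is normal–Cauchy.*

*Proof.* (i) Fix $\ell$, and let $\Psi_n,\psi_n$ belong to the corresponding combination of the $g_{n,t}$. Since $\tau/m\to_p1$, (2.2) and (T8) give $\Psi_n\to\Psi$ locally uniformly. The first bound in (2.3) then shows that the compound Poisson laws with exponents $\psi_n$ are tight.

Let $\psi$ be the exponent of a subsequential limit. It inherits (2.3), using Fatou's lemma for the integral. For $0<u'<u$, dominated convergence in (2.4) gives
$$\Psi(u)-\Psi(u')=\int_0^\infty\psi(v)\,\frac{e^{-v/u}-e^{-v/u'}}v\,dv,$$
because the kernel is bounded near zero and decays exponentially. Letting $u'\downarrow0$ yields (2.4) for the limits. Uniqueness of Laplace transforms determines $\psi$, so $\psi_n\to\psi$ locally uniformly along the whole sequence.

The characteristic function of $\ell(D_n^*)$ is
$$\{1+\psi_n(u)/m\}^{\lfloor m\rfloor}\{1+\psi_n(\beta u)/m\}, \tag{3.3}$$
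which tends to $e^{\psi(u)}$. The Cramér–Wold device gives finite-dimensional convergence. Equicontinuity follows from Theorem 1, applied to the differences $g_{n,s}-g_{n,t}$ within the cells of a partition.

(ii) We must show that $\Psi=\psi$ exactly when $\Psi$ is normal–Cauchy. The transform (2.4) fixes the functions $u$ and $u^2$, so the condition is sufficient, by uniqueness.

Conversely, suppose $\Psi=\psi$. For $u>0$ write $\psi(u)/u=-h(u)+i\,j(u)$ with $h,j$ real. By (2.4),
$$h(u)={\rm E}\,h(u\xi_1),\qquad j(u)={\rm E}\,j(u\xi_1),$$
with absolutely convergent expectations. Since $h\ge0$, (T7) gives $h(u)=\kappa+\frac12\sigma^2u$.

Fix $c>0$. There is a constant $K_c$ with
$$|c^{-1}\arctan(cy)-\arctan y|\le\tfrac12K_c\log(1+y^2)\quad\text{for all }y.$$
Replace $y$ by $uy$, integrate against $\mu_n$, and let $n\to\infty$. The result is $|j(cu)-j(u)|\le K_ch(u)$. So (T7) applies to $K_ch(u)+j(cu)-j(u)$, and $j(cu)-j(u)$ is affine in $u$. It is in fact constant, since $j(u)=o(u)$ at infinity by (T8).

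This holds for every $c$, so continuity gives $j(u)=d+d'\log u$. The equation for $j$ now reads $d'\,{\rm E}\log\xi_1=0$. As ${\rm E}\log\xi_1$ is minus Euler's constant, $d'=0$. ∎

In particular, **(1.2) implies (1.3)** along every data sequence and for every countable class.

### 3C. A single parameter

For one linear parameter, no normalisation or tightness need be assumed. Let $g_n$ be admissible and not $F_{n,B}$-almost surely constant. Let $G_n$ and $\widehat G_n$ be the distribution functions of $Fg_n$ and $F^*_{BB}g_n$. Let $\mathcal V$ be the set of nondegenerate normal–Cauchy distribution functions.

**Theorem 3.** *We have*
$$\sup_t|\widehat G_n(t)-G_n(t)|\to0\quad\Longleftrightarrow\quad\inf_{V\in\mathcal V}\sup_t|G_n(t)-V(t)|\to0 .$$
*If $a$ stays bounded, $\mathcal V$ may be replaced by the nondegenerate normal laws.*

*Proof.* Both sides are invariant under increasing affine changes of $g_n$, and it suffices to argue along subsequences.

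Assume the right side. Normalise the approximating laws to have $d=0$ and $\kappa+\sigma=1$, and pass to a subsequence along which they converge to some $V\in\mathcal V$. Then $G_n\to V$, and $\widehat G_n\to V$ by Theorem 2. Both convergences are uniform, since $V$ is continuous.

Assume the left side. Choose $c$ with $0<H(g_n>c)<1$. Then $Fg_n=B\theta_1+(1-B)\theta_2$, where $\theta_1>c\ge\theta_2$ and $B$ is an independent Beta variable. So $G_n$ is continuous, and we may arrange $G_n(-1)=\frac14$ and $G_n(1)=\frac34$.

We show that the $G_n$ are tight. Eventually $\Pr\{|\gamma g_n/m|\le2\}\ge\frac13$. Esseen's (1966) inequality, $\Pr\{|X|\le2\}\le C\int_0^1|{\rm E}\,e^{iuX}|\,du$, therefore gives $\int_0^1|e^{\Psi_n(u)}|\,du\ge2u_0$ for some fixed $u_0>0$. The integrand is decreasing and at most one, so $|e^{\Psi_n(u_0)}|\ge u_0$. That is, $\int\log(1+u_0^2y^2)\,d\mu_n\le C$. Treating $|uy|\le1$ and $|uy|>1$ separately, we obtain
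$$-{\rm Re}\,\psi_n(u)=\int(1-\cos uy)\,d\mu_n\le\frac{C}{\log(1+u_0^2/u^2)} .$$

The modulus of (3.3) is at least $1+{\rm Re}\,\psi_n(u)+{\rm Re}\,\psi_n(\beta u)$, which tends to one uniformly in $n$ as $u\to0$. Hence the symmetrisations of the $\widehat G_n$ are tight. Since $\widehat G_n(1)-\widehat G_n(-1)\to\frac12$, the $\widehat G_n$ are tight, and then so are the $G_n$.

Along a subsequence $G_n$ and $\widehat G_n$ have a common weak limit. It is normal–Cauchy by Theorem 2 and nondegenerate by the choice of quartiles. The convergence is therefore uniform.

Finally let $a$ be bounded. By (T8), $\mu_n$ converges vaguely away from zero to $\kappa\,dy/(\pi y^2)$. Now $\mu_n$ consists of $n$ unit atoms and a measure of mass $a$. The limit has no atoms, so the unit atoms eventually leave each compact subset of $\mathbb R\setminus\{0\}$. The limit thus has finite mass, which forces $\kappa=0$. ∎

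## 4. Large-sample justification: the exact conditions

### 4A. The main theorem

We return to i.i.d. data, with $P$, $F_0$ and $\mathcal G$ fixed and satisfying (1.4). Let $a_n>0$, $m_n=n+a_n$ and $a_n/m_n\to\lambda$.

Call $(a_n)$ *regular* if it is nondecreasing and, for some $L,\delta>0$,
$$a_{2n}\le La_n,\qquad m_j/m_n\le L(j/n)^\delta\quad(j\le n).$$
The last requirement is automatic if $\lambda<1$. Constants and all positive powers of $n$ or $\log(n+1)$ are regular. Constants $C$ may now depend on the sequence.

Let $Y_j$ be i.i.d. from $F_0$, and put $k_n=\lceil a_n\rceil$ and $M_0(x)=\sup_g|g(x)-F_0g|$. The conditions are as follows.

**(A)** If $\lambda<1$: $\mathcal G$ is $P$-Donsker. If $\lambda=1$: $\ m_n^{-1/2}\|\sum_{i\le n}\varepsilon_i\delta_{X_i}\|\to_p0$.

**(B)** If $\lambda>0$: $\mathcal G$ is $F_0$-Donsker. If $\lambda=0$:
$$n^{-1/2}\Big\|\sum_{j\le k_n}(\delta_{Y_j}-F_0)\Big\|\to_p0\qquad\text{and}\qquad a_n\,F_0\log_+(M_0/\sqrt n)\to0 .$$

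**(C)** $\sum_nP(M>\sqrt{m_n})<\infty$. For $\lambda<1$ this says $PM^2<\infty$.

**Theorem 4.** *(i) For regular $(a_n)$, (1.2) holds in probability if and only if (A) and (B) hold.*

*(ii) For regular $(a_n)$, (1.2) holds almost surely if and only if (A), (B) and (C) hold.*

*(iii) Without regularity, (1.2) holds in probability if $\mathcal G$ is Donsker under both $P$ and $F_0$, and almost surely if also $PM^2<\infty$.*

*Whenever (1.2) holds, (1.3) holds in the same sense.*

The last assertion was proved in 3B. The proof of the others occupies the rest of this section.

Let $\gamma_0=\sum s_j\delta_{Y_j}$ be a gamma process with parameter $aF_0$ and total mass $\tau_0$. Put $\tau_1=\sum_{i\le n}\xi_i$ and $\tau=\tau_0+\tau_1$. A posterior draw is $F=(\gamma_0+\sum\xi_i\delta_{X_i})/\tau$. Since $\tau/m\to_p1$, (1.2) is equivalent to the same statement for
$$Z_n=\tau m^{-1/2}(F-F_{n,B})=U_n+V_n+R_n, \tag{4.1}$$
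where
$$U_n=m^{-1/2}\sum_{i\le n}(\xi_i-1)(\delta_{X_i}-P),\qquad V_n=m^{-1/2}\sum_js_j(\delta_{Y_j}-F_0),$$
$$R_n=m^{-1/2}\{(\tau_1-n)(P-F_{n,B})+(\tau_0-a)(F_0-F_{n,B})\}.$$
The processes $U_n$ and $V_n$ are independent, and $V_n$ does not involve the data.

### 4B. Weighted sums without moments

The envelope need not be integrable, so the usual multiplier inequalities are not available. The next two lemmas replace them. Let $W_j$ be i.i.d. with $q(W_1)<\infty$, let $S_j$ be their partial sums, and put $S_k^*=\max_{j\le k}q(S_j)$.

**Lemma 2.** *Let $b(k)>0$ satisfy $b(j)\le L(j/k)^\delta b(k)$ for $j\le k$, where $0<\delta\le1$. Put $\Lambda_k=\max_{j\le k}(k/j)^{\delta/2}q(S_j)$. For every $\eta>0$,*
$$\limsup_k\Pr\{\Lambda_k>4L\eta\,b(k)\}\le4\limsup_k\Pr\{S_k^*>\eta\,b(k)\}.$$
*Further, let $s_1\ge\cdots\ge s_k\ge0$ be random, and suppose $N(t)=\#\{j\le k:s_j>t\}$ has mean at most $ke^{-t}$ for $t\ge1$. Then $q(\sum_{j\le k}s_jW_j)\le J\Lambda_k$, where ${\rm E}J\le1+2/\delta$.*

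*Proof.* We may assume the $\limsup$ on the right is below $\frac14$. Let $p\le\frac12$ exceed it. For $l\ge0$ with $4^l\le k$, put $j_l=\lfloor k4^{-l}\rfloor$ and $K_l=2^lj_l$. Then $\sqrt k/2\le K_l\le k2^{-l}$.

Split the first $K_l$ terms into $2^l$ blocks of length $j_l$. The block maxima are independent copies of $S^*_{j_l}$, and each is at most $2S^*_{K_l}$. For large $k$ and all these $l$ it follows that
$$\Pr\{S^*_{j_l}>2\eta\,b(K_l)\}\le-2^{-l}\log(1-p)\le2^{1-l}p .$$
Outside probability $4p$ we thus have $S^*_{j_l}\le2L\eta2^{-l\delta}b(k)$ for all these $l$. Given $j\le k$, choosing $l$ with $k4^{-l-1}<j\le k4^{-l}$ proves the first claim.

For the second, write $\sum_{j\le k}s_jW_j=\int_0^\infty S_{N(t)}\,dt$ and take $J=\int_0^\infty(N(t)/k)^{\delta/2}dt$. Jensen's inequality gives ${\rm E}J\le1+\int_1^\infty e^{-\delta t/2}dt$. ∎

The condition on $N(t)$ holds for $k$ ordered unit exponentials. It also holds for the $k=\lceil a\rceil$ largest jumps of $\gamma_0$. The remaining jumps are the source of the logarithm in (B).

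**Lemma 3.** *Let $s_j$ be the ordered jumps of $\gamma_0$, independent of the $W_j$, with $\sum s_jW_j$ convergent in each coordinate. Let $k=\lceil a\rceil$, $b>0$ and $0<\eta\le\frac12$, and suppose $p=\Pr\{S_k^*>\eta b\}\le\frac12$. Then*
$${\rm E}\min\Big\{1,\ b^{-1}q\Big(\sum_{j>k}s_jW_j\Big)\Big\}\le C\big\{\eta+p+k\,{\rm E}\log_+(q(W_1)/b)\big\}.$$

*Proof.* The $r$ largest normalised jumps carry at least the mass of the first $r$ sticks in Sethuraman's (1994) construction. Hence ${\rm E}\sum_{j>r}s_j\le a\{a/(a+1)\}^r$. For $l\ge1$ this gives
$${\rm E}\,s_{lk+1}\le k^{-1}{\rm E}\sum_{j>(l-1)k}s_j\le2^{1-l}.$$
By summation by parts, the block $lk<j\le(l+1)k$ contributes at most $s_{lk+1}$ times an independent copy of $S_k^*$. By Jensen's inequality the left side in the lemma is therefore at most
$$\sum_{l\ge1}{\rm E}\min(1,2^{1-l}S_k^*/b)\le C\,{\rm E}\log(1+S_k^*/b).$$

On the event $S_k^*\le\eta b$, every $q(W_j)$ with $j\le k$ is at most $b$. So $k\Pr\{q(W_1)>b\}\le2p$. Let $\widetilde S_k^*$ be the maximum computed after deleting the terms with $q(W_j)>b$. Then also $\Pr\{\widetilde S_k^*>\eta b\}\le p$. Restarting at successive first passage times gives $\Pr\{\widetilde S_k^*>r(1+\eta)b\}\le p^r$ for integers $r\ge1$. Thus ${\rm E}\,\widetilde S_k^*/b\le\eta+4p$. Finally,
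$$\log(1+S_k^*/b)\le\widetilde S_k^*/b+\sum_{j\le k}\log(1+q(W_j)/b)\,1\{q(W_j)>b\},$$
and the last sum has mean at most $2p\log2+k\,{\rm E}\log_+(q(W_1)/b)$. ∎

### 4C. The prior part

**Lemma 4.** *Consider the statement $V_n\rightsquigarrow\sqrt\lambda\,\mathbb G_{F_0}$, read as $\|V_n\|\to_p0$ when $\lambda=0$. It holds if $\mathcal G$ is $F_0$-Donsker. For regular $(a_n)$ it is equivalent to (B).*

*Proof.* Take $W_j=\delta_{Y_j}-F_0$, so that $\|W_j\|=M_0(Y_j)$.

*The Donsker case.* Passing to subsequences, assume that $a$ is bounded or tends to infinity. If it is bounded, ${\rm E}\|V_n\|\le aF_0M_0/\sqrt m\to0$, since $F_0M_0<\infty$ by (T5).

Let $a\to\infty$. The finite-dimensional laws of $\sum s_jW_j$ are those of a centred Lévy process at time $a$, with the covariance of $\mathbb G_{F_0}$ per unit time. The central limit theorem gives the finite-dimensional limits of $a^{-1/2}\sum s_jW_j$.

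Given small $\eta$, use (T1) to choose $q=\omega_\pi$ with $\limsup\Pr\{S_k^*>\eta\sqrt k\}<\eta$. By (T5),
$$k\,{\rm E}\log_+(q(W_1)/\sqrt k)\le k\int_{\sqrt k}^\infty F_0(2M_0>t)\,\frac{dt}t\to0 .$$
Lemmas 2 and 3 with $b=\sqrt k$ now give $\limsup\Pr\{q(\sum s_jW_j)>C\sqrt{\eta a}\}\le C\sqrt\eta$. This is equicontinuity.

From here on $(a_n)$ is regular. If it is unbounded, put $\nu(k)=\min\{n:k_n\ge k\}$. The doubling condition gives, for some $\rho\ge1$,
$$k_N\le C(N/n)^\rho k_n\quad(n\le N),\qquad k\le k_{\nu(k)}\le Ck. \tag{4.2}$$

*Sufficiency of (B) for $\lambda=0$.* Take $q=\|\cdot\|$. By (T1), $S^*_{k_n}/\sqrt n\to_p0$. As $k_n/a_n$ is bounded, Lemma 3 with $b=\sqrt n$ shows that the terms with $j>k_n$ are negligible.

If $a_n$ is bounded, the first $k_n$ terms sum to $O_p(1)$. Otherwise put $b(k)=\sqrt{\nu(k)}$. By (4.2), $k\le C\{\nu(k)/\nu(j)\}^\rho j$ for $j\le k$, which is the growth condition of Lemma 2. Also $S_k^*/b(k)\le S^*_{k_{\nu(k)}}/\sqrt{\nu(k)}\to_p0$, and $b(k_n)\le\sqrt n$. By Lemma 2 the first $k_n$ terms sum to $o_p(\sqrt n)$.

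*Necessity of (B).* If $a_n$ is bounded, the first requirement in (B) is trivial. Otherwise $\tau_0/a\to_p1$, so $am^{-1/2}(\gamma_0/\tau_0-F_0)$ has the same limit as $V_n$. Apply Theorem 1 to ${\rm Dir}(aF_0)$ with $v_j=1/a$. It shows that $m^{-1/2}S_{k_n}$ is equicontinuous, and that it tends to zero in norm if $\lambda=0$. If $\lambda>0$, then $m_{\nu(k)}\le Ck$ by (4.2). By (T1) the whole sequence $k^{-1/2}S_k$ is then equicontinuous, so $\mathcal G$ is $F_0$-Donsker.

It remains to derive the logarithmic condition when $\lambda=0$. Let $V_n'$ be an independent copy of $V_n$. Then $\sqrt m(V_n-V_n')$ has the law of $\sum\varepsilon_j\tilde s_jW_j$, where the $\tilde s_j$ are gamma jumps with parameter $2a$. Flipping the sign of one large term shows that
$$\Pr\{\tilde s_jM_0(Y_j)>\sqrt n\text{ for some }j\}\le2\Pr\{\|V_n-V_n'\|>\sqrt{n/m}\}\to0 .$$
The number of such $j$ is Poisson with mean
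$$2a\int\!\!\int_{\sqrt n/M_0(y)}^\infty s^{-1}e^{-s}\,ds\,dF_0(y)\ \ge\ 2e^{-1}a\,F_0\log_+(M_0/\sqrt n).$$
This mean must therefore tend to zero. ∎

### 4D. The data part

**Lemma 5.** *Consider the two statements*
$$U_n\mid{\rm data}\rightsquigarrow\sqrt{1-\lambda}\,\mathbb G_P,\qquad\|F_{n,B}-F_\infty\|\to0, \tag{4.3}$$
*where the first limit is zero if $\lambda=1$. They hold in probability if $\mathcal G$ is $P$-Donsker, and almost surely if also $PM^2<\infty$. For regular $(a_n)$ they hold in probability under (A), and almost surely under (A) and (C).*

*Proof.* The Donsker case is (T5). So let $\lambda=1$, let $(a_n)$ be regular, and assume (A). Put
$$\Delta_n={\rm E}_\zeta\Big\|\sum_{i\le n}\zeta_i\delta_{X_i}\Big\| .$$
Jensen's inequality gives ${\rm E}_\xi\|U_n\|\le m^{-1/2}(\Delta_n+\sqrt n\,\|P\|)$. The Cauchy–Schwarz inequality and (T3) give
$$n\|F_n\|\le\sqrt n\,\sup_g\Big\{\sum_{i\le n}g(X_i)^2\Big\}^{1/2}\le C\sqrt n\,\Delta_n.$$
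It therefore suffices to prove $\Delta_n/\sqrt{m_n}\to0$ in the appropriate sense.

Apply (T1) and Lemma 2 with $W_i=\varepsilon_i\delta_{X_i}$, $b(k)=\sqrt{m_k}$, and the ordered $|\zeta_i|$ as weights. This gives $m_n^{-1/2}\|\sum\zeta_i\delta_{X_i}\|\to_p0$. Using (T3) conditionally on the data, $\Delta_n/\sqrt{m_n}\to_p0$.

Now assume (C). As a function of the set of indices summed over, $\Delta$ is increasing and subadditive, and a single index contributes $M(X_i)$. Since $m_{2n}\le Cm_n$, it is enough to consider $n=2^j$. Put $b_j=\sqrt{m_{2^j}}$. By regularity, $b_{j-l}\le C2^{-l\delta/2}b_j$.

Fix $\eta>0$ and apply (T6) to the event $\{\Delta_{2^j}\le\eta b_j\}$. For all large $j$ and all $k$,
$$\Pr\{\Delta_{2^j}>2\eta b_j+\Sigma_{j,k}\}\le4\cdot2^{-k}, \tag{4.4}$$
where $\Sigma_{j,k}$ is the sum of the $k$ largest $M(X_i)$ with $i\le2^j$.

By (C), the numbers $p_j=2^jP(M>b_j)$ are summable. So are the numbers $r_j=2^{-j}+\sum_{l=0}^j2^{-l}p_{j-l}$, and
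$$2^jP(M>b_{j-l})\le4^lr_j\qquad(0\le l\le j).$$
Using this for each fixed $l$, the Borel–Cantelli lemma gives $\max_{i\le2^j}M(X_i)=o(b_j)$ almost surely.

Next take $l_j=\lfloor\frac14\log_2(1/r_j)\rfloor$ and $k=4(l_j+1)$. Then $l_j\to\infty$, $l_j\le j$ and $2^{-k}\le r_j$. The probability that two of the $M(X_i)$ with $i\le 2^j$ exceed $b_{j-l_j}$ is at most $(4^{l_j}r_j)^2\le r_j$. Hence, almost surely and for all large $j$,
$$\Sigma_{j,k}\le\max_{i\le2^j}M(X_i)+C(l_j+1)2^{-l_j\delta/2}b_j=o(b_j).$$
The probabilities (4.4) are summable for this choice of $k$. So $\limsup\Delta_{2^j}/b_j\le2\eta$ almost surely, and $\eta$ was arbitrary. ∎

### 4E. Sufficiency in Theorem 4

Under each set of hypotheses, Lemmas 4 and 5 apply. Passing to a subsequence if necessary, fix a data sequence for which (4.3) holds. Then
$$R_n=m^{-1/2}\{\lambda(\tau_1-n)-(1-\lambda)(\tau_0-a)\}(P-F_0)+o_p(1), \tag{4.5}$$
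and the scalar coefficient converges in law to $N(0,\lambda(1-\lambda))$. If $\lambda$ is 0 or 1, only one term of (4.1) survives, and it has the required limit.

If $0<\lambda<1$, put $Q_0=\gamma_0/\tau_0$ and $Q_1=\sum\xi_i\delta_{X_i}/\tau_1$. Then
$$U_n=nm^{-1/2}(Q_1-F_n)+o_p(1),\qquad V_n=am^{-1/2}(Q_0-F_0)+o_p(1).$$
Since $Q_0,Q_1,\tau_0,\tau_1$ are independent, the three terms of (4.1) have independent Gaussian limits. At any $g$ in the linear span of $\mathcal G$, their sum has variance
$$(1-\lambda){\rm Var}_Pg+\lambda{\rm Var}_{F_0}g+\lambda(1-\lambda)(Pg-F_0g)^2={\rm Var}_{F_\infty}g .$$
This proves (1.2).

### 4F. Necessity in Theorem 4

Let $(a_n)$ be regular, and let (1.2) hold in probability. Then $Z_n\rightsquigarrow\mathbb G_{F_\infty}$ unconditionally.

*Condition (A).* For $n=2r$, exchange $\xi_{2i-1}$ and $\xi_{2i}$ for all $i\le r$. This produces a process with the same law as $Z_n$. In the difference of the two, the prior and the centring cancel, leaving
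$$m_{2r}^{-1/2}\sum_{i\le r}(\xi_{2i-1}-\xi_{2i})(\delta_{X_{2i-1}}-\delta_{X_{2i}}).$$
This sequence is thus equicontinuous and bounded in probability. By (2.1), so is $m_{2r}^{-1/2}r(F_r-F_r')$, where $F_r'$ is an independent copy of $F_r$.

Suppose $\lambda<1$, so that $m_{2r}\le Cr$. As $\mathbb G_{F_\infty}$ is tight, partitions can be refined to make ${\rm Var}_{F_\infty}(g-h)$ uniformly small within cells. The same then holds for ${\rm Var}_P(g-h)\le{\rm Var}_{F_\infty}(g-h)/(1-\lambda)$. Chebyshev's inequality and (T4) show that $\sqrt r(F_r-P)$ is equicontinuous. So $\mathcal G$ is $P$-Donsker.

Suppose $\lambda=1$. Markov's inequality allows (T4) with $u=4r\sup_gP|g|$, and we obtain
$$r\|F_r-P\|=O_p(\sqrt{m_{2r}}+r)=o_p(m_r).$$
Thus $\|F_{n,B}-F_0\|\to_p0$ and $\|R_n\|\to_p0$. For fixed $g$, the central limit theorem shows that $V_ng$ has the same normal limit as $Z_ng$. By independence the characteristic function of $U_ng$ tends to one, so $U_ng\to_p0$.

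Now form $Z_n'$ by replacing all the $\xi_i$ by independent copies. Then
$$Z_n-Z_n'=m^{-1/2}\sum_{i\le n}\zeta_i(\delta_{X_i}-F_{n,B})=m^{-1/2}\sum_{i\le n}\zeta_i\delta_{X_i}+o_p(1).$$
The left side is equicontinuous and its coordinates tend to zero, so it tends to zero in norm. By (2.1), (A) follows.

*Condition (B).* With (A) established, Lemma 5 and (4.5) show that $U_n$ and $R_n$ converge unconditionally. Hence $V_n=Z_n-U_n-R_n$ is equicontinuous.

If $\lambda>0$, then $F_0g^2<\infty$ for all $g$, and the central limit theorem identifies the limit of $V_n$ as $\sqrt\lambda\,\mathbb G_{F_0}$. If $\lambda=0$, then $U_ng$ and $Z_ng$ have the same normal limit and $R_ng\to_p0$, so independence gives $V_ng\to_p0$. In both cases Lemma 4 yields (B).

*Condition (C).* Let (1.2) hold almost surely, and exchange only $\xi_1$ and $\xi_n$. For almost every data sequence, $m_n^{-1/2}|\xi_1-\xi_n|\,\|\delta_{X_n}-\delta_{X_1}\|$ is then bounded in probability. So $\sup_nM(X_n)/\sqrt{m_n}<\infty$ almost surely.

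By the second Borel–Cantelli lemma, $\sum P(M>K\sqrt{m_n})<\infty$ for some $K$. Regularity provides an integer $r$ with $m_{rn}\ge K^2m_n$ for all $n$. Hence $\sum_nP(M>\sqrt{m_{rn}})<\infty$, and monotonicity gives (C). This completes the proof of Theorem 4. ∎

## 5. Some explicit cases

### 5A. Power growth

We derive the table in Section 1, noting that $M-M_0$ is bounded. For $\alpha=0$ the first part of (B) is trivial, and the second is equivalent to $F_0\log_+M<\infty$.

Let $0<\alpha<1$. Then $k_n$ runs through all large integers and $\sqrt n\asymp k_n^{1/(2\alpha)}$. The first part of (B) is therefore the weak law in the third row. By (T1) it implies $k_nF_0(M_0>\sqrt n)\to0$, that is, $t^{2\alpha}F_0(M>t)\to0$. Integrating against $dt/t$ gives the second part of (B).

For $\alpha<\frac12$ this tail condition also gives $k_nn^{-1/2}F_0\min(M_0,\sqrt n)\to0$. Hence $\sum_{j\le k_n}M_0(Y_j)=o_p(\sqrt n)$, and the weak law follows from the tail condition alone. The last two rows and the moment condition restate (A)–(C).

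### 5B. Lipschitz functions

Let $\mathcal G$ be a countable uniformly dense set of 1-Lipschitz functions on $[0,1]^d$, $d\ge3$, vanishing at the origin. Let $P$ be supported on a line segment, so that $\mathcal G$ is $P$-Donsker, and let $F_0$ be uniform on the cube.

Then $\|F_{0,k}-F_0\|$ is always at least a constant times $k^{-1/d}$, and its mean is $O(k^{-1/d})$ (Dudley, 1969). For regular $(a_n)$, (1.2) therefore holds if and only if
$$a_n=o\big(n^{d/(2d-2)}\big).$$

### 5C. The bootstrap may converge alone

Let $\mathcal X=\{0,1,2,\ldots\}$, $P=\delta_0$ and $F_0\{j\}=p_j>0$. Fix $a$, and let $\mathcal G$ consist of the functions $1_{\{j\}}/p_j$, $j\ge1$. A BB sample contains $O_p(1)$ draws from $F_0$, so (1.3) always holds, with limit zero. By Theorem 4, (1.2) holds if and only if $\sum p_j\log(1/p_j)<\infty$. Thus (1.3) does not imply (1.2).

### 5D. The mean under a stable prior guess

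Let $\theta(F)=\int x\,dF(x)$, and let $P$ have variance $\sigma^2<\infty$. Let $F_0$ have characteristic function $\exp(-|u|^p)$, $0<p<2$, and take $a=cn^{p/2}$. For almost all data sequences, the representation of 4A gives
$$\sqrt n\,\{\theta(F)-n\bar X_n/m\}=n^{-1/2}\sum_{i\le n}(\xi_i-1)(X_i-\bar X_n)+n^{-1/2}\sum_js_jY_j+o_p(1).$$
The last sum has the law of $(\sum s_j^p)^{1/p}Y_1$, and $\sum s_j^p/a\to_p\Gamma(p)$. With Theorem 2, the limiting exponents are
$$\text{posterior: }-\tfrac12\sigma^2u^2-c\,\Gamma(p)|u|^p,\qquad\text{BB: }-\tfrac12\sigma^2u^2-c|u|^p .$$
The stable component of the BB is too small for $p<1$ and too large for $1<p<2$. For a Cauchy prior guess and $a=c\sqrt n$, the BB is asymptotically correct although the posterior is not asymptotically normal.

## 6. Supplementing remarks

### 6A. The original theorem

Half-lines form a bounded Donsker class under every law, and by right continuity rational endpoints determine the supremum. So Theorem 4(iii) contains (1.2)–(1.3) on the line.

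Hjort states these for every data sequence along which $F_{n,B}$ converges uniformly, and that form also follows. The posterior distribution function has the law of $F^U\circ F_{n,B}$, where $F^U$ is Dirichlet with mass $m$ and uniform base distribution. The proof of Lemma 4 gives a continuous Brownian bridge limit for $\sqrt m\{F^U(t)-t\}$. Composition gives (1.2), and Theorem 2 gives (1.3).

### 6B. What is not covered

The equivalences in Theorem 4 use regularity of $(a_n)$. For irregular sequences we prove only part (iii) and the results of Section 3. We characterise (1.2), and hence the pair (1.2)–(1.3), but not the strictly weaker statement (1.3) by itself. No rates of convergence are claimed.
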